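# The Sharp Noise Dependence of the Burn-In for CLT-Optimal Linear System Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asymptotic error of ordinary least squares (OLS) for a linear dynamical system depends on the noise only through its covariance. Zhou and Tu proved that the mean squared error reaches this asymptotic value after $\nu^6d^3$ trajectories, where $d$ is the state dimension and $\nu$ is the sub-Gaussian constant of the noise. We determine how much of this dependence on the noise law is real. It cannot be removed: at arbitrarily large sample sizes, there is a noise law with independent whitened coordinates for which the risk on the system $A=\frac12I$ is of order $d$ times the asymptotic value. The cause is an interaction between two consecutive shocks. We then prove a matching upper bound in Frobenius norm, for every dynamics matrix, using only four moments and a small-ball condition. Given $m\gtrsim d^2$ trajectories, the necessary and sufficient effective sample size is of order $\sqrt d\,\nu^2\log\nu$ under the assumptions of Zhou and Tu, and of order $\kappa d$ under a kurtosis bound $\kappa$ alone.

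## 1 Introduction

Finite-sample guarantees for linear system identification usually involve the sub-Gaussian constant of the noise and the smallest eigenvalue of the state covariance [2, 3, 4]. Zhou and Tu [1] observed that the central limit theorem (CLT) predicts two improvements. The noise variance should replace the sub-Gaussian constant, and a trace should replace $d$ times an extreme eigenvalue. They obtained both, in expectation, after a burn-in proportional to $\nu^6$, and asked whether their burn-in conditions are sharp.

One might expect the shape of the noise to be irrelevant. If the response noise is independent of the covariates, two moments and a small-ball condition give the CLT rate up to a constant, with $O(d)$ trajectories. We show that this fails for a dynamical system, where the response noise becomes part of the next covariate.

Our examples have $A=\frac12I$, and their noise is Gaussian plus occasional shocks. When a shock in a direction that dominates the risk immediately follows a shock elsewhere, the two together displace the estimate in the dominant direction. The earlier shock can occur in any of order $d$ coordinates, and all these possibilities add to the risk. The resulting lower bound holds for one trajectory or many, in both Frobenius and operator norm.

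We then show that, for the Frobenius risk with many trajectories, nothing worse can happen. Under the noise assumptions of [1], with $m\gtrsim d^2$ trajectories of length $T$, the worst-case ratio of the risk to its CLT value is
$$
\asymp\ 1+d\,\min\Big\{1,\frac{\nu^2\log\nu}{mT}\Big\}^2
$$
over systems whose terminal and time-averaged state covariances are comparable. Our general formula also gives the dependence on an effective rank and on two fourth-moment parameters.

Section 2 sets up the problem, Section 3 states the results, and Section 4 reduces them to two lemmas. Section 5 lists what remains open. The appendices complete the proofs.

### 1.1 Related Work

The closest work is [1], which builds on the many-trajectories framework of [4]. We use its linearization of the OLS error. The three-point distribution behind our shocks appears in a footnote of [1], where it separates the sub-Gaussian constant from the variance.

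For heavy-tailed noise, Yang and Shin [5] bound the operator-norm error of OLS on stable systems with high probability, and Kanakeri and Mitra [6] analyze a robust estimator under four moments. Neither targets the instance-specific CLT risk. Bao and Ullah [7] study how non-normality affects the mean squared error of a scalar autoregression. The effect found here dominates only in high dimension.

Our upper bound also contains a term that does not depend on the noise law. It reflects the familiar growth of the least-squares bias with dimension [8, 9, 10], and is not our subject.

Among the tools, the lower-tail bound for the empirical covariance is a variant of results in [11, 4]. The covariance inequality in Section 4.2 is of the kind used in algorithmic stability [13]. Decoupling by a random subset [14, Section 6.1] and the Efron–Stein inequality [15] are classical.

## 2 Background and Problem Statement

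We observe $m$ independent trajectories $x_1,\dots,x_{T+1}\in\mathbb R^d$ of
$$
x_{t+1}=Ax_t+w_t,\qquad x_0=0 .
$$
The $w_t$ are i.i.d. and centered, with covariance $\Sigma_{\mathcal W}\succ0$, and $\bar w_t:=\Sigma_{\mathcal W}^{-1/2}w_t$. Put $\Sigma_t=\mathbb Ex_tx_t^\top$ and $\Gamma_T=\frac1T\sum_{t=1}^T\Sigma_t$. The OLS error is $\hat\Delta=\hat A-A=\hat Q\hat\Sigma^{-1}$, where
$$
\hat Q=\frac1{mT}\sum_{i=1}^m\sum_{t=1}^Tw_t^{(i)}x_t^{(i)\top},\qquad
\hat\Sigma=\frac1{mT}\sum_{i=1}^m\sum_{t=1}^Tx_t^{(i)}x_t^{(i)\top}.
$$
We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $x\wedge y$ for the minimum.

### 2.1 The CLT Rates

The rates identified in [1] are
$$
\gamma_F=\frac{\operatorname{tr}(\Sigma_{\mathcal W})\operatorname{tr}(\Gamma_T^{-1})}{mT},\qquad
\gamma_{\rm op}=\frac{\|\Sigma_{\mathcal W}\|\operatorname{tr}(\Gamma_T^{-1})+\operatorname{tr}(\Sigma_{\mathcal W})\|\Gamma_T^{-1}\|}{mT}.
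$$
The linearized error satisfies $\mathbb E\|\hat Q\Gamma_T^{-1}\|_F^2=\gamma_F$ exactly. We call $\operatorname{tr}(\Gamma_T^{-1})/\|\Gamma_T^{-1}\|\in[1,d]$ the *effective rank*. When it equals $r$, using the trace instead of $d/\lambda_{\min}(\Gamma_T)$ gains a factor $d/r$.

Besides a small-ball condition, [1] assumes (SG) together with one of (IC) and (LS):

- **(SG)** $\mathbb Ee^{\langle v,\bar w\rangle}\le e^{\nu^2\|v\|^2/2}$ for all $v$.
- **(IC)** $\bar w$ has independent coordinates.
- **(LS)** $\bar w$ satisfies the log-Sobolev inequality with constant $\nu^2$.

Theorem 3.1(i) of [1] bounds the Frobenius risk by a multiple of $\gamma_F$ plus a remainder. Relative to $\gamma_F$, the order of that remainder lies between $\nu^6d^2/(rm)$ and $\nu^6d^3/(rm)$, depending on $\Sigma_{\mathcal W}$.

> **Goal.** Determine how the noise law affects the sample size needed for $\mathbb E\|\hat\Delta\|_F^2\lesssim\gamma_F$.

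### 2.2 Assumptions for Non-Asymptotic Analysis

**Assumption 2.1 (Four moments).** For all unit vectors $u$,
$$
\mathbb E\langle u,\bar w\rangle^4\le\kappa,\qquad \mathbb E\|\bar w\|^2\langle u,\bar w\rangle^2\le\beta .
$$

The first bound implies the second with $\beta=\kappa d$. Under (IC), one may take $\beta=d+\kappa$. In stochastic approximation, $\beta$ is known as the statistical condition number [12].

**Assumption 2.2 (Small ball).** There are $c\ge1$ and $\alpha\in(0,1]$ such that, for all $v\ne0$ and $\eta>0$,
$$
\mathbb P\Big(\frac1T\sum_{t=1}^T\langle v,x_t\rangle^2\le\eta\,v^\top\Gamma_Tv\Big)\le(c\eta)^\alpha .
$$

This is the single-window case of [1, Assumption 2.4]. Implied constants below depend at most on $(c,\alpha)$.

**Lemma 2.3.** Let $L_\nu=\nu^2\log(e\nu)$. Under (SG), Assumption 2.1 holds with $\kappa\lesssim L_\nu$. If (IC) or (LS) also holds, one may take $\beta\lesssim d+L_\nu$.

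Finally, define the *effective sample size*
$$
N=mT/\tau,\qquad \tau=\|\Gamma_T^{-1/2}\Sigma_T\Gamma_T^{-1/2}\|\in[1,T].
$$
Thus $N\ge m$ for every $A$. A random walk has $\tau\le2$, and a stable system has $\tau\le4$ once $T$ exceeds its transient [1, Proposition 4.5].

## 3 Main Results

We begin with the lower bound.

**Theorem 3.1 (Lower bound).** There is a universal $c_0>0$ with the following property. Let $1\le r,k\le d/3$ be integers and let $J\ge\sqrt2$. There is a noise law such that, for $A=\frac12I$, all $m\ge1$ and all $T\ge2$:

1. The effective rank lies in $[r,2r]$, and $\tau\le4/3$. Assumption 2.2, and also the full small-ball condition of [1], hold with $(c,\alpha)=(2e,\frac12)$.
2. Assumption 2.1 holds with $\kappa=3J^2$ and $\beta=d+3kJ^2$, and (SG) holds with $\nu=J$. If $k=1$, then (IC) holds, and (SG) holds with $\nu^2\lesssim J^2/\log(1+J^2)$.
3. If $d+kJ^2\le c_0mT$, then
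$$
\min\Big\{\frac{\mathbb E\|\hat\Delta\|_F^2}{\gamma_F},\frac{\mathbb E\|\hat\Delta\|^2}{\gamma_{\rm op}}\Big\}\gtrsim\frac dr\cdot\frac{k\,(k\wedge r)\,J^4}{(mT)^2}.
$$

With $k=r=1$ and $J^2=c_0mT/2$, both ratios are $\gtrsim d$, however large $m$ and $T$ are. So **no burn-in is uniform over noise laws**, even for a fixed stable $A$, independent coordinates and fixed small-ball constants.

This is an effect of feedback. If the noise in $\hat Q$ were replaced by an independent copy, the Frobenius risk would be $\operatorname{tr}(\Sigma_{\mathcal W})\mathbb E\operatorname{tr}(\hat\Sigma^{-1})/(mT)$. By Lemma C.2, that is $O(\gamma_F)$ as soon as $m\gtrsim d$.

To state the matching upper bound, define
$$
\Phi(N)=\frac dr\Big(1\wedge\frac\beta N\Big)\Big(1\wedge\frac{\beta\wedge r\kappa}N\Big).
$$

**Theorem 3.2 (Upper bound).** Let $A$ be arbitrary. Suppose that Assumptions 2.1 and 2.2 hold, the effective rank is at least $r\ge1$, and $m\ge360d/\alpha$. Then
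$$
\mathbb E\|\hat\Delta-\hat Q\Gamma_T^{-1}\|_F^2\lesssim\gamma_F\Big[\frac{d^2}{rm}+\Big(1\wedge\frac\beta N\Big)+\Phi(N)\Big].
$$

By the triangle inequality in $L^2$, for $\epsilon\in(0,1)$ the Frobenius risk lies within $(1\pm\epsilon)\gamma_F$ once
$$
m\gtrsim\frac{d^2}{r\epsilon^2}\qquad\text{and}\qquad N\gtrsim\frac{\sqrt{d\beta\,(\kappa\wedge(\beta/r))}}\epsilon+\frac\beta{\epsilon^2}.
$$
Under the assumptions of [1], Lemma 2.3 bounds the bracket by a multiple of
$$
\frac{d^2}{rm}+\frac{L_\nu}N+\frac{dL_\nu^2}{rN^2}.
$$
Up to constants, this never exceeds the relative remainder in [1, Theorem 3.1(i)]. The term $d^2/(rm)$ carries no power of $\nu$, and the other two terms decay with $N$ rather than $m$.

**Corollary 3.3 (Worst-case risk).** Let $1\le r\le d/3$ be an integer, $T\ge2$, and $m\ge Cd^2/r$, with $C$ a large universal constant. Consider instances with effective rank at least $r$, $\tau\le4$ and $(c,\alpha)=(2e,\frac12)$. The supremum of $\mathbb E\|\hat\Delta\|_F^2/\gamma_F$ has the following order.

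1. Under Assumption 2.1, with $\kappa\ge12$ and $\max\{2d,\kappa\}\le\beta\le\kappa d$, it is $1+\Phi(mT)$.
2. Under (IC) and a kurtosis bound $\kappa\ge12$, it is $1+\frac dr\big(1\wedge\frac{\kappa}{mT}\big)^2$.
3. Under (SG) with $\nu\ge C$, and at least one of (IC) and (LS), it is $1+\frac dr\big(1\wedge\frac{L_\nu}{mT}\big)^2$.

This gives the following thresholds for $mT$. The worst-case ratio is bounded above the threshold. It diverges when $mT$ is of smaller order than the threshold and $d/r\to\infty$.

| Noise class | Threshold for $mT$ |
|---|---|
| Assumptions of [1] | $\nu^2\log\nu\cdot\sqrt{d/r}$ |
| (SG) alone | $\nu^2d$, up to a factor $\log\nu$ |
| Kurtosis $\kappa$ and (IC) | $\kappa\sqrt{d/r}$ |
| Kurtosis $\kappa$ alone | $\kappa d$ |

The second row uses Lemma 2.3 and the examples for part 1 with $\kappa=\nu^2$ and $\beta=\nu^2d$, which have $J\le\nu$. It shows that the condition "(IC) or (LS)", which [1] imposes in order to apply the Hanson–Wright inequality, changes the true burn-in.

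For log-concave noise, $\kappa\lesssim1$, and Assumption 2.2 holds with universal constants by the proof of [1, Lemma 2.5]. Hence $m\gtrsim d^2/r$ suffices for every log-concave law, with no strong convexity or bounded support.

## 4 Proof Ideas: Key Decompositions and Technical Tools

### 4.1 Analysis of Two Consecutive Shocks

Put $n=mT$, $k'=k\wedge r$ and $p=J^{-2}\le\frac12$. Choose $\lfloor r/k'\rfloor$ disjoint *signal groups* of size $k'$ in $\{1,\dots,r\}$. Choose $\lfloor(d-2r)/k\rfloor$ disjoint *bulk groups* of size $k$ in $\{2r+1,\dots,d\}$.

Let $g$ be a standard Gaussian vector, $\sigma$ a vector of uniform signs, and $\theta_{\mathcal G}$ a Bernoulli($p$) variable for each group, all independent. Define
$$
\bar w_l=\begin{cases}(g_l+J\theta_{\mathcal G}\sigma_l)/\sqrt2,&l\text{ in the group }\mathcal G,\\ g_l,&l\text{ in no group.}\end{cases}
$$
Let $U_\pm\in\mathbb R^{d\times r}$ have columns $(e_j\pm e_{r+j})/\sqrt2$. Let $\Sigma_{\mathcal W}$ have eigenvalue $d$ on the range of $U_+$, eigenvalue $1/d$ on the range of $U_-$, and eigenvalue $1$ elsewhere. Set $w=\Sigma_{\mathcal W}^{1/2}\bar w$.

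Since $A=\frac12I$, we have $\Gamma_T=\lambda\Sigma_{\mathcal W}$ with $\lambda\in[1,\frac43]$. Also $\hat\Delta=\Sigma_{\mathcal W}^{1/2}\bar\Delta\Sigma_{\mathcal W}^{-1/2}$, where $\bar\Delta$ is the OLS error for the system driven by $\bar w$. Hence
$$
U_+^\top\hat\Delta U_-=dM,\qquad M:=U_+^\top\bar\Delta U_-\in\mathbb R^{r\times r}.
$$
Both $\operatorname{tr}\Sigma_{\mathcal W}$ and $\operatorname{tr}\Sigma_{\mathcal W}^{-1}$ lie in $[rd,2rd]$, so $\gamma_F\le4r^2d^2/n$ and $\gamma_{\rm op}\le4rd^2/n$. As $\|M\|^2\ge\|M\|_F^2/r$, both ratios in Theorem 3.1 are at least
$$
\frac{n}{4r^2}\,\mathbb E\|M\|_F^2. \tag{1}
$$

A *site* $\pi$ consists of a trajectory, a time $t\in\{1,\dots,T-1\}$, a signal group in $\bar w_t$ and a bulk group in $\bar w_{t-1}$. There are at least $nrd/(24kk')$ sites. For a given site, let $\theta,\theta'$ be the Bernoulli variables of its signal and bulk groups. Let $\zeta,\zeta'$ be their sign vectors, normalized to unit length and padded with zeros. We regard $\zeta$ as an element of $\mathbb R^r$ or $\mathbb R^d$ as needed. Define
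$$
\Psi_\pi=\frac{(\theta-p)(\theta'-p)}{p(1-p)}\,\zeta\zeta^\top .
$$

**Lemma 4.1.** If $d+kJ^2\le c_0n$, then $\mathbb E\langle M,\Psi_\pi\rangle\le-kk'J^2/(64n^2)$ for every site.

Distinct sites use distinct pairs of Bernoulli variables, so the $\Psi_\pi$ are orthonormal for the inner product $\mathbb E\langle\cdot,\cdot\rangle$. Bessel's inequality gives $\mathbb E\|M\|_F^2\gtrsim rdkk'J^4/n^3$. With (1), this proves part 3 of Theorem 3.1.

### 4.2 Decomposition Across Trajectories

We turn to Theorem 3.2. Let $X_i\in\mathbb R^{T\times d}$ have rows $(mT)^{-1/2}(\Gamma_T^{-1/2}x_t^{(i)})^\top$. Fix a unit vector $u$ and put
$$
\xi_i=(\langle u,\bar w^{(i)}_t\rangle)_{t=1}^T,\quad q_i=X_i^\top\xi_i,\quad S_i=X_i^\top X_i,\quad G=\Big(\sum_iS_i\Big)^{-1},\quad V=\frac{\Gamma_T^{-1/2}}{\sqrt{\operatorname{tr}\Gamma_T^{-1}}}.
$$
Then $\mathbb Eq_i=0$, $\mathbb Eq_iq_i^\top=\mathbb ES_i=I/m$, $\|V\|_F=1$ and $\|V\|^2\le1/r$. With $f_i=V(G-I)q_i$,
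$$
\big\|u^\top\Sigma_{\mathcal W}^{-1/2}(\hat\Delta-\hat Q\Gamma_T^{-1})\big\|^2=\frac{\operatorname{tr}\Gamma_T^{-1}}{mT}\Big\|\sum_if_i\Big\|^2 .
$$
Sum this over the eigenvectors $u$ of $\Sigma_{\mathcal W}$, weighted by their eigenvalues. It then suffices to bound $\mathbb E\|\sum_if_i\|^2$ by the bracket in Theorem 3.2.

Let $\mathbb E_i$ integrate out trajectory $i$, and let $G_{-j}$ omit trajectory $j$. The operators $\Pi_i=\mathrm{Id}-\mathbb E_i$ are commuting orthogonal projections. Therefore, for $i\ne j$,
$$
\mathbb E\langle\Pi_if_i,\Pi_jf_j\rangle=\mathbb E\langle\Pi_i\Pi_jf_i,\Pi_i\Pi_jf_j\rangle\le\tfrac12\big(\mathbb E\|\Pi_jf_i\|^2+\mathbb E\|\Pi_if_j\|^2\big).
$$
Since $\Pi_j$ annihilates $V(G_{-j}-I)q_i$, exchangeability yields
$$
\frac12\mathbb E\Big\|\sum_if_i\Big\|^2\le\underbrace{m^2\mathbb E\|\mathbb E_1f_1\|^2}_{\mathcal T_1}+\underbrace{m\,\mathbb E\|f_1\|^2}_{\mathcal T_2}+\underbrace{m^2\mathbb E\|V(G-G_{-2})q_1\|^2}_{\mathcal T_3}. \tag{2}
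$$
Define
$$
a=\frac1m+\frac{\beta\wedge r\kappa}{rN},\qquad b=\frac dm+\frac\beta N,\qquad\bar b=1\wedge b .
$$

**Lemma 4.2.** Under the hypotheses of Theorem 3.2, $\mathcal T_1\lesssim d^2/(rm)$ and $\mathcal T_2+\mathcal T_3\lesssim\bar b(1+da)$.

Expanding $G$ in powers would require more than four moments. The proof instead splits the shocks of one trajectory into two random halves and uses an exact identity for their interaction. That interaction has size $dab$, matching the two shocks of Section 4.1.

*Proof of Theorem 3.2.* If $\beta\wedge r\kappa\le N$, then $1+da\le3d/r$, and
$$
\bar b(1+da)\le\frac{3d^2}{rm}+2\Big(1\wedge\frac\beta N\Big)+\Phi(N).
$$
So (2) and Lemma 4.2 give the claim.

Otherwise $\Phi(N)=d/r$. Split the trajectories into two nearly equal sets. For either set, $\|G-I\|\le h$, where $h$ is the maximum of $1$ and the norm of that set's inverse Gram matrix. This $h$ is independent of the sum of the $q_i$ over the other set. Lemma C.2 now gives $\mathbb E\|\sum_if_i\|^2\lesssim d/r$. ∎

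## 5 Conclusion and Future Work

For $m\gtrsim d^2/r$, we have determined up to constants how far the noise law can push the Frobenius risk of OLS above its CLT value. The factor $\nu^6$ in [1] can be replaced by the separate requirement $N\gtrsim L_\nu\sqrt{d/r}$, which is sharp.

Our lower bound also covers a single trajectory and the operator norm, but we have not proved matching upper bounds in those settings. We give no lower bound for the noise-independent term $d^2/(rm)$. The obstruction concerns the mean squared error of OLS, and we make no claim about its typical error or about other estimators.

## Appendix A: Supporting Proofs for the Lower Bound

### A.1 Parts 1 and 2 of Theorem 3.1

The effective rank is $\operatorname{tr}(\Sigma_{\mathcal W}^{-1})/d\in[r,2r]$. Also $\Sigma_{\mathcal W}\preceq\Gamma_T\preceq\Sigma_T\preceq\frac43\Sigma_{\mathcal W}$, which bounds $\tau$.

*Small ball.* Take a window of length $\ell$, and condition on its past and on all $\theta$ and $\sigma$. The vector $y=(\langle v,x_t\rangle)_t$ over the window is then Gaussian, with total variance $\mathcal V\ge\frac\ell2v^\top\Gamma_\ell v$. Whatever its mean, $\mathbb Ee^{-s\|y\|^2}\le(1+2s\mathcal V)^{-1/2}$. Markov's inequality with $s=1/(2\eta\mathcal V)$ gives $\mathbb P(\|y\|^2\le\eta\mathcal V)\le\sqrt{e\eta}$. This yields the constants $(2e,\frac12)$.

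*Moments.* Given the $\theta$'s, $\langle u,\bar w\rangle$ is a weighted sum of independent Gaussians and signs. Its variance is $\sum_lu_l^2s_l^2$, where $s_l^2$ is $1$ or $(1+J^2\theta_{\mathcal G})/2$. Since $s_l\le J$, (SG) holds with $\nu=J$. Moreover,
$$
\mathbb E\langle u,\bar w\rangle^4\le3\,\mathbb E\Big(\sum_lu_l^2s_l^2\Big)^2\le3\max_l\mathbb Es_l^4\le3J^2 .
$$
By sign symmetry, $\mathbb E\|\bar w\|^2\bar w\bar w^\top$ is diagonal. Its entries are $\sum_{l'}\mathbb E\bar w_l^2\bar w_{l'}^2\le d+3kJ^2$.

If $k=1$, the coordinates are independent. We have $\mathbb E\exp(J^2\theta/K^2)=2$ for $K^2=J^2/\log(1+J^2)\ge1$, which gives (SG) with $\nu\lesssim K$. ∎

### A.2 Proof of Lemma 4.1

Fix a site and work with the system driven by $\bar w$. Replace the site's signal shock by $\sqrt n\,s\zeta$ and its bulk shock by $\sqrt n\,z\zeta'$. Let $F(s,z)$ be the resulting value of $\zeta^\top M\zeta$. The original data correspond to $(s,z)=(\theta s_0,\theta'z_0)$, where
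$$
s_0^2=\frac{k'J^2}{2n},\qquad z_0^2=\frac{kJ^2}{2n}.
$$
Put $\varepsilon^2=(d+kJ^2)/n\le c_0$. All estimates below hold for each fixed $(s,z)$ with $|s|\le s_0$ and $|z|\le z_0$, with universal constants.

**Step 1: derivatives.** Let $X,W\in\mathbb R^{n\times d}$ contain the states and noises at times $1,\dots,T$, divided by $\sqrt n$. Then
$$
X=X^0+s\phi\zeta^\top+z\phi'\zeta'^\top,\qquad W=W^0+s\iota\zeta^\top+z\iota'\zeta'^\top .
$$
The four vectors $\phi,\phi',\iota,\iota'$ are supported on the site's trajectory. Their entries are
$$
\phi_j=2^{t+1-j}\mathbf 1_{j>t},\quad\phi'_j=2^{t-j}\mathbf 1_{j\ge t},\quad\iota_j=\mathbf 1_{j=t},\quad\iota'_j=\mathbf 1_{j=t-1}\qquad(1\le j\le T).
$$
In particular, $\phi^\top\phi'\ge\frac12$.

The matrix $X^0$ has a density, and $n\ge d+2$. So, almost surely, it keeps rank $d$ after its columns are projected off $\phi$ and $\phi'$. Hence $X$ has full rank for all $(s,z)$, and $F$ is smooth.

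Write $Q=W^\top X$, $S=X^\top X$, $G=S^{-1}$, $u=U_+\zeta$ and $v=U_-\zeta$. Then $F=u^\top QGv$. We have $u^\top\zeta=v^\top\zeta=1/\sqrt2$, and $\zeta'$ is orthogonal to $\zeta,u,v$. Both $Q$ and $S$ are quadratic in $(s,z)$, with bounded second derivatives, and
$$
Q_{ss}=Q_{zz}=0,\qquad Q_{sz}=\zeta\zeta'^\top,\qquad S_{sz}=(\phi^\top\phi')(\zeta\zeta'^\top+\zeta'\zeta^\top).
$$
By the product rule and $\partial G=-G(\partial S)G$,
$$
\partial_s^2\partial_z^2F=-4u^\top Q_{sz}GS_{sz}Gv+\mathcal R. \tag{3}
$$
Here $\mathcal R$ is a sum of boundedly many products of at most ten matrices. Each product contains one of $u^\top Q,Q_s,Q_z,S_s,S_z$, and contains the undifferentiated $Q$ at most once.

**Step 2: the small factors.** The number of active groups in a noise vector is binomial. So each modified noise vector has norm $O_\ell(\sqrt{d+kJ^2})$ in $L^\ell$, for every fixed $\ell$. Each state is a combination of noise vectors with total weight at most $2$, and $\phi,\phi',\iota,\iota'$ have $\ell_1$ norm at most $2$. Minkowski's inequality therefore shows that $\|Q_s\|,\|Q_z\|,\|S_s\|,\|S_z\|$ are $O_\ell(\varepsilon)$ in $L^\ell$.

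We next show that, for $y\in\{\zeta,\zeta',v\}$,
$$
\mathbb E\|u^\top Q\|^2+\mathbb E\|(S-\lambda I)y\|^2\lesssim\varepsilon^2. \tag{4}
$$
First consider the unmodified data and deterministic unit vectors $u,y$. Then $\mathbb E\|u^\top Q\|^2=\lambda d/n$. Also $S=n^{-1}\sum_{j,l}c_{jl}\bar w_j\bar w_l^\top$, where $0\le c_{jl}\le\frac432^{-|j-l|}$ within a trajectory and $c_{jl}=0$ across trajectories. The terms with $j=l$ are independent, and they contribute mean $\lambda y$ and variance $O((d+kJ^2)/n)$ to $Sy$. The terms for distinct unordered pairs $j\ne l$ are orthogonal, and they contribute $O(d/n)$ in mean square.

The data at $(0,0)$ are independent of $\zeta,\zeta'$. Their law is that of the unmodified data conditioned on an event of probability $(1-p)^2\ge\frac14$. So (4) holds at $(0,0)$. Integrating the first derivatives extends it to the whole rectangle.

**Step 3: the inverse.** Condition on all shocks and fix a unit vector $y$. Then $\sqrt nXy$ is a unit-triangular image of $n$ independent Gaussians of variance at least $\frac12$. Its density is at most $\pi^{-n/2}$, so $\mathbb P(\|Xy\|^2\le\eta)\le(2e\eta)^{n/2}$. Also $\mathbb E\|X\|_F^2\lesssim d$. For $c_0\le1/120$, Lemma C.1 gives $\mathbb E\|G\|^{18}\lesssim1$.

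**Step 4: conclusion.** In each product of $\mathcal R$, place one small factor in $L^2$, choosing $u^\top Q$ when it is present, and place the others in $L^{18}$. Hölder's inequality gives $\mathbb E|\mathcal R|\lesssim\varepsilon$. The main term of (3) equals
$$
-2\sqrt2\,(\phi^\top\phi')\big[(\zeta'^\top G\zeta)(\zeta'^\top Gv)+(\zeta'^\top G\zeta')(\zeta^\top Gv)\big].
$$
Since $Gy=y/\lambda-G(S-\lambda I)y/\lambda$, (4) shows that this is $-2\phi^\top\phi'/\lambda^2+O(\varepsilon)$ in $L^1$. As $2\phi^\top\phi'/\lambda^2\ge9/16$, we obtain $\mathbb E\partial_s^2\partial_z^2F\le-\frac12$ for small $c_0$.

The function $\bar F=\mathbb EF$ is even in each variable, by the symmetry of $\zeta$ and $\zeta'$. Taylor's formula and Fubini's theorem give
$$
\begin{aligned}
&\bar F(s_0,z_0)-\bar F(s_0,0)-\bar F(0,z_0)+\bar F(0,0)\\
&\quad=\frac14\int_{-z_0}^{z_0}\int_{-s_0}^{s_0}(s_0-|s|)(z_0-|z|)\,\mathbb E\partial_s^2\partial_z^2F\,ds\,dz\le-\frac{s_0^2z_0^2}8 .
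\end{aligned}
$$
Finally, $\mathbb E\langle M,\Psi_\pi\rangle$ equals this difference times $p(1-p)\ge1/(2J^2)$. ∎

### A.3 Proof of Corollary 3.3

The upper bounds follow from Theorem 3.2, because $N\asymp n=mT$. For parts 2 and 3, use $\Phi(N)\le\frac dr(1\wedge\frac\beta N)^2$ with $\beta\le d+\kappa$ or $\beta\lesssim d+L_\nu$. The contribution of the summand $d$ is $O(d^2/(rm))$.

For the term $1$ in the lower bounds, take Gaussian noise with the $A$ and $\Sigma_{\mathcal W}$ of Section 4.1. The bracket in Theorem 3.2 is then $O(d^2/(rm))$, so the ratio is at least $\frac12$ for large $C$.

For part 1, put $\kappa'=\kappa\wedge c_0n$ and $\beta'=\beta\wedge c_0n$, so that $1\le\beta'/\kappa'\le d$. Apply Theorem 3.1 with
$$
J^2=\kappa'/6,\qquad k=\max\{1,\lfloor\beta'/(3\kappa')\rfloor\}.
$$
Then $k\le d/3$ and $kJ^2\in[\beta'/36,\beta'/6]$. Hence the moment constraints hold, and $d+kJ^2\le c_0n$. The lower bound has order $\frac dr\,\beta'(\beta'\wedge r\kappa')/n^2\asymp\Phi(n)$.

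For part 2, take $k=1$ and the same $J$. For part 3, take $k=1$ and $J^2=c_1(L_\nu\wedge n)$. For a small universal $c_1$ and large $C$, part 2 of Theorem 3.1 gives (SG) with constant $\nu$. ∎

## Appendix B: Supporting Proofs for the Upper Bound

### B.1 Mixed moments

**Lemma B.1.** Let $\omega=(\omega_j)$ be finitely many independent centered vectors with finite fourth moments. Let $\ell,\ell'$ be linear maps into Euclidean spaces, and let $\psi$ be a seminorm with $\psi\le\|\ell'\|$. Write $\psi_j,\ell_j$ for the values when all arguments except $\omega_j$ are set to zero. Then
$$
\mathbb E\psi^2\|\ell\|^2\le7\,\mathbb E\|\ell'\|^2\,\mathbb E\|\ell\|^2+3\sum_j\mathbb E\psi_j^2\|\ell_j\|^2 .
$$

*Proof.* Let the subscript $-j$ mean that $\omega_j$ is set to zero. The Efron–Stein inequality gives
$$
\mathbb E\|\psi\ell\|^2\le\|\mathbb E\psi\ell\|^2+\sum_j\mathbb E\|\psi\ell-\psi_{-j}\ell_{-j}\|^2 .
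$$
The first term is at most $\mathbb E\|\ell'\|^2\mathbb E\|\ell\|^2$. For the others,
$$
\|\psi\ell-\psi_{-j}\ell_{-j}\|\le\psi_j\|\ell_{-j}\|+\psi_{-j}\|\ell_j\|+\psi_j\|\ell_j\| .
$$
The first two products have independent factors. By orthogonality of the summands of $\ell$ and of $\ell'$, each has squared expectation summing over $j$ to at most $\mathbb E\|\ell'\|^2\mathbb E\|\ell\|^2$. ∎

Now consider one trajectory in the notation of Section 4.2, and drop its index. Write $X=\sum_{j=0}^TD_j$, where $D_j$ is linear in $\bar w_j$ and vanishes in rows $t\le j$. Since $\Sigma_t\preceq\Sigma_T$, every row of $X$ has covariance $\preceq I/N$, and
$$
\mathbb ED_j^\top D_j\preceq I/N,\qquad\|D_j\|^2\le\|\bar w_j\|^2/N .
$$
The last bound follows from $\bar w_j\bar w_j^\top\preceq\|\bar w_j\|^2I$. For fixed matrices $B,B'$, Assumption 2.1 and Cauchy–Schwarz give
$$
\mathbb E\|B\bar w\|^2\|B'\bar w\|^2\le\kappa\|B\|_F^2\|B'\|_F^2,\qquad\mathbb E\|\bar w\|^2\|B\bar w\|^2\le\beta\|B\|_F^2 .
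$$

Fix $H\succ0$ and $h\ge\max\{1,\|H\|\}$. Let $Y=\sum_{j\in\mathcal I}D_j$ for a set $\mathcal I$, and let $\ell$ be linear in $(\bar w_j)_{j\in\mathcal I}$. Note that $\mathbb EY^\top Y\preceq I/m$. Lemma B.1 yields
$$
\mathbb E\|\ell\|^2\|Y\|^2\le7b\,\mathbb E\|\ell\|^2,\qquad\mathbb E\|\ell\|^2\|YHV\|^2\le7h^2a\,\mathbb E\|\ell\|^2. \tag{5}
$$
For the second inequality, we bound $\|D_jHV\|^2$ in two ways. It is at most $\|D_jHV\|_F^2$, which has mean at most $h^2/N$. It is also at most $h^2\|\bar w_j\|^2/(rN)$.

Let $Z=X-Y$, let $\xi_{\mathcal I}$ be $\xi$ with its entries outside $\mathcal I$ set to zero, and put $q_{\mathcal I}=Z^\top\xi_{\mathcal I}$. Every term of $q$ involves two distinct noise vectors. Therefore
$$
q=4\operatorname{Ave}_{\mathcal I\subseteq\{0,\dots,T\}}q_{\mathcal I}. \tag{6}
$$
The vector $q_{\mathcal I}$ is linear in the noise inside $\mathcal I$ given the noise outside, and conversely. Also $\mathbb Eq_{\mathcal I}q_{\mathcal I}^\top\preceq\mathbb EZ^\top Z\preceq I/m$. Jensen's inequality and (5), applied conditionally to $Y$ and to $Z$, give
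$$
\mathbb E\|q\|^2\|X\|^2\lesssim\frac{bd}m,\qquad\mathbb E\|Bq\|^2\|XHV\|^2\lesssim\frac{h^2a\|B\|_F^2}m. \tag{7}
$$

### B.2 Adding one trajectory

Put $G(X)=(H^{-1}+X^\top X)^{-1}$ and $R(X)=H-G(X)=G(X)X^\top XH$. Then
$$
\|R(X)\|\le h,\qquad\|G(X)X^\top\|\le\min\{h^{1/2},h\|X\|\},\qquad XG(X)=(I+XHX^\top)^{-1}XH. \tag{8}
$$

**Lemma B.2.**

1. $\mathbb E\|R(X)V\|_F^2\lesssim h^4\bar b/m$ and $\mathbb E\|R(X)q\|^2\lesssim h^3\bar bd/m$.
2. $\mathbb E\|VR(X)q\|^2\lesssim h^4\bar b(1+da)/m$.
3. $\|\mathbb ER(X)q\|\lesssim h^2d\,m^{-3/2}$.

*Proof.* By (8),
$$
\|R(X)V\|_F^2\le\min\{h,h^2\|X\|^2\}\|XHV\|_F^2,\qquad\|R(X)\|^2\le\min\{h^2,h^3\|X\|^2\}.
$$
So part 1 follows from (5) and (7). If $b>1$, part 2 follows from (7) and $\|VR(X)q\|^2\le h\|q\|^2\|XHV\|^2$.

For the rest, fix $\mathcal I$ and let $\mu=(R(X)-R(Y)-R(Z))V$. Use $(H^{-1}+Y^\top Y)R(Y)=Y^\top YH$ and $X^\top X-Y^\top Y=X^\top Z+Z^\top Y$, together with the same identities with $Y$ and $Z$ exchanged. They give
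$$
(H^{-1}+X^\top X)\mu=Z^\top YG(Y)V+Y^\top ZG(Z)V-X^\top\big(ZR(Y)V+YR(Z)V\big).
$$
By (8),
$$
\|\mu\|\le2h\big(\|Z\|\|YHV\|+\|Y\|\|ZHV\|\big). \tag{9}
$$
By (6), part 2 reduces to the following three estimates.

*The interaction.* Apply (5) first outside $\mathcal I$ and then inside $\mathcal I$:
$$
\mathbb E\|q_{\mathcal I}\|^2\|Z\|^2\|YHV\|^2\le7b\,\mathbb E\|q_{\mathcal I}\|^2\|YHV\|^2\le49h^2abd/m .
$$
The same bound holds with $Y$ and $Z$ exchanged. So $\mathbb E\|q_{\mathcal I}^\top\mu\|^2\lesssim h^4abd/m$.

*The term in $Z$.* Integrate over $\xi_{\mathcal I}$, then use (8) and (5):
$$
\mathbb E\|q_{\mathcal I}^\top R(Z)V\|^2\le\mathbb E\|ZR(Z)V\|_F^2\le h\,\mathbb E\|Z\|^2\|ZHV\|_F^2\le7h^3b/m .
$$

*The term in $Y$.* Let $\mathcal C$ be the covariance of $q_{\mathcal I}$ given the noise inside $\mathcal I$. Then $\psi=\|\mathcal C\|^{1/2}$ is a seminorm of that noise. It is dominated by the Euclidean seminorm $(\operatorname{tr}\mathcal C)^{1/2}$, whose mean square is at most $d/m$. The rows of $Z$ have covariance $\preceq I/N$, so $\psi_j^2\le\|\bar w_j\|^2/N$. Lemma B.1 gives
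$$
\mathbb E\|q_{\mathcal I}^\top R(Y)V\|^2\le h\,\mathbb E\psi^2\|YHV\|_F^2\le7h^3b/m .
$$

For part 3, replace $V$ by a unit vector $v$ in the definition of $\mu$; inequality (9) still holds. The terms in $R(Y)$ and $R(Z)$ have mean zero, because $q_{\mathcal I}$ is centered given either half of the noise. Independence of $Y$ and $Z$ gives $\mathbb E\|\mu\|^2\le16h^4d/m^2$. By (6) and Cauchy–Schwarz, $|\mathbb Eq^\top R(X)v|\le16h^2d\,m^{-3/2}$. ∎

### B.3 Proof of Lemma 4.2

**The terms $\mathcal T_1$ and $\mathcal T_2$.** Condition on $H=G_{-1}$, and let $h=\max\{1,\|H\|\}$. Then
$$
f_1=V(H-I)q_1-VR(X_1)q_1 .
$$
The first term is conditionally centered. Hence Lemma B.2(3), Lemma C.2 and $\|V\|^2\le1/r$ give $\mathcal T_1\lesssim d^2/(rm)$.

The first term has mean square $\mathbb E\|(H-I)V\|_F^2/m$. By independence and (5),
$$
\mathbb E\|(I-H^{-1})V\|_F^2\le m^{-2}+m\,\mathbb E\|S_2V\|_F^2\lesssim b .
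$$
Also $\|(H-I)V\|_F\le h\min\{1,\|(I-H^{-1})V\|_F\}$. Splitting on whether $h>h_0$ and using Lemma C.2 gives $\mathbb E\|(H-I)V\|_F^2\lesssim\bar b$. With Lemma B.2(2), we get $\mathcal T_2\lesssim\bar b(1+da)$.

**The term $\mathcal T_3$.** Now condition on $H=(\sum_{i\ge3}S_i)^{-1}$, with $h=\max\{1,\|H\|\}$, and put $G_j=(H^{-1}+S_j)^{-1}$. Then $G_{-2}=G_1$, and the resolvent identity gives
$$
G-G_1=-R(X_2)+HS_1(G_1-G)+HS_2(G_2-G).
$$
Multiply by $q_1^\top$ on the left and by $V$ on the right, and consider the three terms in turn.

The first has mean square $\mathbb E\|R(X_2)V\|_F^2/m\lesssim h^4\bar b/m^2$.

For the second, $G_1-G=G_1X_2^\top(I+X_2G_1X_2^\top)^{-1}X_2G_1$. Its norm is therefore at most $\|X_2y\|\|X_2G_1V\|$, where $y=R(X_1)q_1$. Apply (5) to trajectory 2, and then Lemma B.2(1) to trajectory 1. The mean square is $\lesssim h^5da\bar b/m^2$.

For the third, $G_2-G=GS_1G_2$, so it equals
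$$
(X_2Hq_1)^\top(X_2GX_1^\top)(X_1G_2V).
$$
Since $\|X_jG^{1/2}\|\le1$, the middle factor has norm at most $\min\{1,h^{1/2}\|X_2\|\}$. Apply (7) to trajectory 1, with $B=X_2H$ and with $G_2$ in place of $H$. Then apply (5) to trajectory 2. The mean square is
$$
\lesssim\frac{h^4a}m\,\mathbb E\big[\|X_2\|_F^2\min\{1,h\|X_2\|^2\}\big]\lesssim\frac{h^5da\bar b}{m^2}.
$$
Averaging over $H$ with Lemma C.2 gives $\mathcal T_3\lesssim\bar b(1+da)$. ∎

## Appendix C: Miscellaneous Technical Facts

**Lemma C.1.** Let $X$ be a random matrix with $d$ columns, and let $K\ge1$ and $\rho\ge60d$. Suppose that $\mathbb E\|X\|_F^2\le Kd$, and that $\mathbb P(\|Xy\|^2\le\eta)\le(K\eta)^\rho$ for all unit $y$ and all $\eta>0$. Put $h=\max\{1,\|(X^\top X)^{-1}\|\}$ and $h_0=1152K^3$. Then
$$
\mathbb Eh^{18}\lesssim_K1,\qquad\mathbb E\,h^2\mathbf 1_{h>h_0}\lesssim_Kd/\rho .
$$

*Proof.* Take $t>0$ with $\delta:=576K^3t<1$. Put $B=\delta^{-\rho/(3d)}$ and $s^2=t/(KB)\le\frac14$. Let $\mathcal E$ be the event that $\|X\|_F^2\le KdB$ and $\|Xy_0\|^2\le t$ for some unit $y_0$.

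On $\mathcal E$, the average of $\|Xy\|^2$ over the ball of radius $s$ about $y_0$ is at most $2t$. So at least half of that ball lies in the set
$$
\{y:\ \tfrac12\le\|y\|\le\tfrac32,\ \|Xy\|^2\le4t\}.
$$
Taking the expected volume of this set gives $\frac12s^d\,\mathbb P(\mathcal E)\le(\frac32)^d(16Kt)^\rho$. As $d\le\rho$, we obtain $\mathbb P(\mathcal E)\le2B^{d/2}\delta^{\rho/2}=2\delta^{\rho/3}$. Adding $\mathbb P(\|X\|_F^2>KdB)\le1/B$,
$$
\mathbb P\big(\lambda_{\min}(X^\top X)\le t\big)\le3(576K^3t)^{\rho/(3d)} .
$$
The exponent is at least $20$, which proves the first claim. The second follows by Cauchy–Schwarz, since $\mathbb P(h>h_0)\le3\cdot2^{-\rho/(3d)}$. ∎

**Lemma C.2.** Suppose that Assumption 2.2 holds and $m\ge360d/\alpha$. Let $H$ be the inverse of the sum of any $m'\ge m/3$ of the $S_i$, and let $h=\max\{1,\|H\|\}$. Then $\mathbb Eh^{18}\lesssim1$ and $\mathbb E\,h^2\mathbf 1_{h>h_0}\lesssim d/m$ for some $h_0\lesssim1$.

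*Proof.* Fix a unit $y$. If the $m'$ terms $\|X_iy\|^2$ sum to at most $\eta$, then at least half of them are at most $6\eta/m$. By independence and a union bound, this has probability at most $2^{m'}(6c\eta)^{\alpha m'/2}$. Apply Lemma C.1 to the stacked matrix, with $\rho=\alpha m'/2$ and $K=6c\,4^{1/\alpha}$. ∎

*Proof of Lemma 2.3.* Let $\xi=\langle u,\bar w\rangle$, and let $Z\ge0$ satisfy $\mathbb P(Z>t)\le2e^{-t^2/(2\nu^2)}$. With $t_0^2=16L_\nu$, Hölder's inequality and (SG) give
$$
\mathbb E\xi^2Z^2\le t_0^2+\|\xi\|_{L^8}^2\|Z\|_{L^8}^2\,\mathbb P(Z>t_0)^{1/2}\lesssim L_\nu .
$$
Taking $Z=|\xi|$ bounds $\kappa$.

Under (IC), the matrix $\mathbb E\|\bar w\|^2\bar w\bar w^\top$ is diagonal, with entries $d-1+\mathbb E\bar w_l^4$.

Under (LS), every 1-Lipschitz function of $\bar w$ exceeds its mean by $t$ with probability at most $e^{-t^2/(2\nu^2)}$, by the Herbst argument [15]. So $Z=(\|\bar w\|-\sqrt d)_+$ is admissible, and $\mathbb E\|\bar w\|^2\xi^2\le2d+2\,\mathbb E\xi^2Z^2\lesssim d+L_\nu$. ∎
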